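\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}

\title{ON THE STABILIZATION OF ONE UNSTABLE UNCONTROLLABLE MODE BY LIPSCHITZ TIME-INVARIANT DYNAMIC FEEDBACK, WITH AN APPLICATION TO A MAGNETICALLY ACTUATED SATELLITE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\large\bfseries\scshape Abstract}
\medskip
A control system whose linearization has an unstable uncontrollable mode cannot be stabilized by a time-invariant feedback that is differentiable at the equilibrium. This paper shows that the obstruction does not extend to Lipschitz feedback. We consider smooth systems with one positive uncontrollable eigenvalue, all other uncontrollable eigenvalues having negative real parts. If small control pulses move the unstable mode in both directions at a finite order, then a Lipschitz time-invariant feedback with five auxiliary states makes the equilibrium locally asymptotically stable. The required pulses exist under the Lie algebra rank condition and Sussmann's condition $S(\theta)$ with $0<\theta\le 1/2$. As an application, we prove that magnetorquers alone stabilize the gravitationally unstable pitch motion of a rigid satellite in a circular equatorial orbit with a constant geomagnetic field, unless the body is flat in the orbital plane. For flat bodies, stabilizability is lost when the ratio of the two in-plane moments of inertia crosses $(3+\sqrt{13})/2$.

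\section{Introduction}
The first of Brockett's necessary conditions for smooth stabilizability requires that the linearized system have no uncontrollable eigenvalue with positive real part~\cite{Br}. Kawski showed that continuous feedback is not subject to this restriction~\cite{Ka}, and his result was followed by constructions for planar, homogeneous, and triangular systems~\cite{DMK,CP,QL}. Coron obtained continuous time-periodic stabilizers for a wide class of locally controllable systems~\cite{Co}. All these constructions overcome an unstable uncontrollable mode by a gain that becomes infinite at the equilibrium. Lower bounds on the gain, in terms of the openness of the closed-loop vector field, have recently been derived in~\cite{CJ}.

The Lipschitz class lies between the smooth and the continuous ones. It is the standard setting for uniqueness of solutions, and it expresses the requirement of finite gain. As far as we know, no system with an unstable uncontrollable mode has been stabilized by a Lipschitz time-invariant feedback, whether static or dynamic.

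This question arises for the satellite model of Yevgenieva, Zuyev, and Kalosha~\cite{YZK}. Magnetic attitude controllers usually exploit the variation of the geomagnetic field along the orbit (see, e.g.,~\cite{MWZ}). In the equatorial model of~\cite{YZK} the field is constant, and the pitch motion is uncontrollable in the linear approximation. That paper establishes small-time local controllability by checking Sussmann's condition $S(1/2)$, and leaves the stabilization problem open. For half of the mass distributions, the uncontrollable pitch motion is exponentially unstable.

We will prove that one unstable uncontrollable mode can be stabilized by a Lipschitz time-invariant dynamic feedback, provided that the other uncontrollable modes are exponentially stable and a two-sided controllability assumption holds. We then apply this result to the satellite. Several ingredients of the proof have precedents. Our pulses are tangent vectors in the sense of local controllability theory~\cite{Mar}. Periodically updated open-loop controls are used in~\cite{MS}. The amplification of a weak coupling along a fast unstable direction recalls Millionshchikov's method of rotations~\cite{Mi}, and raising a parameter until a controller succeeds is familiar from universal adaptive control~\cite{Ma}. The main difficulty here is that no external clock and no switching are available. The controller has to generate its own clock, and it must recover from every small initial state, including those in which this clock is at rest.

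\section{Mathematical model}
We use the model of~\cite{YZK}. A rigid satellite with inertia tensor $I=\mathrm{diag}(I_1,I_2,I_3)$ moves along a circular orbit at the rate $\omega_0\ne0$. The orbital frame consists of the normal $\eta_1$ to the orbit, the tangent $\eta_2$, and the zenith direction $\eta_3$. If $(q,q_4)$, $q=(q_1,q_2,q_3)$, is the unit quaternion of the body relative to this frame, then, in the principal axes,
\begin{equation}\label{eta}
\eta_1=\begin{pmatrix}1-2q_2^2-2q_3^2\\2(q_1q_2-q_3q_4)\\2(q_1q_3+q_2q_4)\end{pmatrix},\quad
\eta_2=\begin{pmatrix}2(q_1q_2+q_3q_4)\\1-2q_1^2-2q_3^2\\2(q_2q_3-q_1q_4)\end{pmatrix},\quad
\eta_3=\begin{pmatrix}2(q_1q_3-q_2q_4)\\2(q_2q_3+q_1q_4)\\1-2q_1^2-2q_2^2\end{pmatrix}.
\end{equation}
Let $\omega$ be the absolute angular velocity, and put $\omega_r=\omega+\omega_0\eta_1$. The geomagnetic field is $\beta\eta_1$ with a constant $\beta\neq0$, and the control $u\in\R^3$ is the magnetic moment of the satellite. The motion is governed by
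\begin{equation}\label{sat}
I\dot\omega+\omega\times I\omega=\beta u\times\eta_1+3\omega_0^2\,\eta_3\times I\eta_3,\qquad
\dot q=\tfrac12q_4\omega_r+\tfrac12q\times\omega_r,
\end{equation}
where $q_4=\sqrt{1-|q|^2}$. For $u=0$, the state $x=(\omega,q)$ has the equilibrium $x_e=(-\omega_0,0,0,0,0,0)$. The linearized pitch equation
\[
\ddot q_1=\Lambda q_1,\qquad \Lambda=3\omega_0^2(I_3-I_2)/I_1,
\]
contains no control. Thus, for $I_2<I_3$, the linearization has the uncontrollable eigenvalue $\sqrt\Lambda>0$.

\section{Main results}
Consider a system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m,\quad f\in C^\infty,\quad f(0,0)=0.
\end{equation}
The satellite model takes this form after a shift of $x_e$ to the origin.

\medskip\noindent{\bf Definition 1.} System~\eqref{sys} is {\em Lipschitz stabilizable with $d$ auxiliary states} if there are Lipschitz maps $k$ and $g$, defined near the origin of $\R^n\times\R^d$ and vanishing at the origin, such that the equilibrium $X=(x,\xi)=0$ of
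\begin{equation}\label{cl}
\dot x=f(x,k(x,\xi)),\qquad \dot\xi=g(x,\xi)
\end{equation}
is locally asymptotically stable.

\medskip\noindent{\bf Theorem 1.} {\em Let $\varkappa=(3+\sqrt{13})/2$. The following statements hold for system~\eqref{sat} at $x_e$.
\begin{enumerate}
\item[\rm(a)] Let $I_2<I_3$, and assume that $I_1\ne I_2+I_3$ or $I_3<\varkappa I_2$. Then the system is Lipschitz stabilizable with five auxiliary states.
\item[\rm(b)] Let $I_1=I_2+I_3$ and $I_3>\varkappa I_2$. Then there are initial states arbitrarily close to $x_e$ from which the solution leaves a fixed neighborhood of $x_e$ under every control.
\item[\rm(c)] Let $I_2>I_3$. Then a smooth static feedback makes $x_e$ locally asymptotically stable.
\end{enumerate}}

\noindent{\em Remark.} Statements (a) and (c) cover all mass distributions for which controllability was proved in~\cite{YZK}, namely $I_2\ne I_3$ and $I_1\ne I_2+I_3$. Statement (c) follows from the classical center manifold method~\cite{Ae} and is included for completeness.

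\medskip
Statement (a) is a consequence of a general theorem. Put $A=f_x(0,0)$ and $B=f_u(0,0)$, and consider the following assumptions.
\begin{enumerate}
\item[(A1)] Counted with multiplicity, exactly one uncontrollable eigenvalue $\mu$ of $(A,B)$ lies in the closed right half-plane, and $\mu>0$. We fix a row vector $\ell\ne0$ with $\ell A=\mu\ell$ and $\ell B=0$.
\item[(A2)] There are positive numbers $T,C,a_0,C_\pm$, an integer $\nu\ge1$, and two maps $U_\pm:\R\times[0,a_0]\to\R^m$, called {\em pulses}, which vanish for $t\notin(0,T)$ and satisfy
\[
|U_\pm(t,a)-U_\pm(t',a')|\le C\big(|a-a'|+a|t-t'|\big).
\]
The solution of~\eqref{sys} with $x(0)=0$ and $u=U_\pm(t,a)$ satisfies, as $a\to0$,
\[
x(T)=O(a^\nu),\qquad \ell x(T)=\pm C_\pm a^\nu+O(a^{\nu+1}).
\]
\end{enumerate}

\noindent{\bf Theorem 2.} {\em Under assumptions {\rm(A1)} and {\rm(A2)}, system~\eqref{sys} is Lipschitz stabilizable with five auxiliary states. Moreover, there are $C,\gamma>0$ such that the closed-loop solutions with small $X(0)$ satisfy $|X(t)|\le C|X(0)|^\gamma$ for all $t\ge0$.}

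\medskip\noindent{\em Remark.} Differentiability at the origin cannot be achieved, whatever the number of auxiliary states. Indeed, $\mu$ would then be an eigenvalue of the linearization of~\eqref{cl}, and Lyapunov's instability theorem would apply. The value $\gamma=1$ is also impossible, because $\ell\dot x=\mu\ell x+O(|X|^2)$.

\medskip
The system $\dot x_1=x_1+x_2^3$, $\dot x_2=u$, of the type studied in~\cite{Ka}, satisfies (A1). It satisfies (A2) with $\nu=3$ and $U_\pm=\pm a\dot\varphi(t)$, where $\varphi\ge0$ is a bump function. Regarding the auxiliary states as a part of the plant, we obtain a statement about static feedback.

\medskip\noindent{\bf Corollary.} {\em The system $\dot x_1=x_1+x_2^3$, $\dot x_i=u_i$ $(i=2,\dots,7)$ has an unstable uncontrollable mode and is locally asymptotically stabilizable by a Lipschitz static feedback $u=k(x)$ with $k(0)=0$.}

\medskip
For a control-affine system $f=f_0+\sum_{i=1}^m u_if_i$, assumption (A2) can be checked by Lie brackets. The {\em Lie algebra rank condition} means that the iterated brackets of $f_0,\dots,f_m$ span $\R^n$ at the origin. If $f_i$ occurs $n_i$ times in a bracket, we assign to this bracket the weight $\theta n_0+n_1+\dots+n_m$.

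\medskip\noindent{\bf Definition 2.} {\em Sussmann's condition} $S(\theta)$ holds if every bracket with $n_0$ odd and $n_1,\dots,n_m$ even is, at the origin, a linear combination of brackets of smaller weight.

\medskip\noindent{\bf Theorem 3.} {\em Let a control-affine system~\eqref{sys} satisfy {\rm(A1)}, the Lie algebra rank condition, and $S(\theta)$ for some $\theta\in(0,1/2]$. Then {\rm(A2)} holds, so that the system is Lipschitz stabilizable with five auxiliary states.}

\medskip
Theorem 2 is proved in Section 4, and Theorems 1 and 3 are proved in Section 5.

\section{Lipschitz stabilization: Proof of Theorem 2}
The auxiliary state is $\xi=(c,b,w)$. A {\em clock} $c\in\R^2$ and a {\em register} $b\in\R$ form an inner loop, which keeps $x$ small once it has started properly. This loop depends on a small parameter $\e$, called the {\em level}. A {\em supervisor} $w\in\R^2$ raises the level until the inner loop has started, and then lowers it to zero.

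Throughout this section, $\e$ is sufficiently small. The letter $C$ and the symbol $O(\cdot)$ refer to constants independent of $\e$. We write $t_+=\max(t,0)$, and $\sat_\alpha$ is the projection of $\R$ onto $[-\alpha,\alpha]$.

\subsection{Normalization}
By (A1), there is a matrix $F$ such that $\mu$ is the only eigenvalue of $A+BF$ in the closed right half-plane and is simple. We replace $u$ by $Fx+u$. This preserves (A2), with $T+1$ in place of $T$. Indeed, let $x_a(t)$ be the trajectory of an original pulse, and use the pulse $U_\pm(t,a)-h(t)Fx_a(t)$, where the cutoff $h$ equals $1$ for $t\le T$ and $0$ for $t\ge T+1$. The trajectory is unchanged up to time $T$. On $[T,T+1]$ the state and the control are $O(a^\nu)$, so $\ell x$ is multiplied by $e^\mu$ up to an error $O(a^{2\nu})$. We rescale $a$ so that $C_\pm=1$, and put $U_\pm=0$ for $a<0$.

Straightening the stable and unstable manifolds of $f(\cdot,0)$, we obtain coordinates $x=(z,y)\in\R\times\R^{n-1}$ with $z=\ell x+O(|x|^2)$ such that, for $u=0$ and some $\mu'>0$,
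\begin{equation}\label{free}
\dot z=\big(\mu+O(|x|)\big)z,\qquad \tfrac{d}{dt}|y|\le-\mu'|y|.
\end{equation}
In particular, $z$ keeps its sign and $|z|$ does not decrease while $u=0$. The end-point map $P(x,u)$ on $[0,T]$ is smooth, so $P(x,u)-P(x,0)-P(0,u)=O(|x|\,\|u\|_\infty)$. Hence a pulse of amplitude $a\ge0$ takes a state $x$ to a state $x'=(z',y')$ with
\begin{equation}\label{pulse}
z'=e^{\mu T}z\pm a^\nu+O\big(a^{\nu+1}+a|x|+|x|^2\big),\qquad |y'|\le|y|+O\big(a^\nu+a|x|\big).
\end{equation}
During the pulse, the state is $O(|x|+a)$. Let $M\ge\max(1,\mu)$ be a Lipschitz constant of $f$ near the origin, and set
\[
N_1=20\nu,\quad N_2=25\nu^2,\quad N=35\nu^3,\quad K=M(N+20),\quad \alpha=\e^N,\quad \Omega=\frac{K}{\ln(1/\e)}.
\]
The choice of $K$ ensures that
\begin{equation}\label{growth}
e^{Mt}\le1/\e\qquad\text{for}\quad 0\le t\le (N+20)/\Omega.
\end{equation}

\subsection{The inner loop}
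In the half-plane $\pm c_2\ge0$, write $c=\pm\e r(\cos\vartheta,\sin\vartheta)$ with $\vartheta\in[0,\pi]$. Fix smooth functions with values in $[0,1]$ as follows:
\begin{itemize}
\item $h_0(r)=1$ for $r\le1/8$, and $h_0(r)=0$ for $r\ge1/4$;
\item $h_1(r)=0$ for $r\le0.5$, and $h_1(r)=1$ for $r\ge0.51$;
\item $h_2(r)=0$ for $r\le1/4$, $h_2(r)=1$ for $r\ge1/2$, and $h_2$ is nondecreasing;
\item $g_1(\vartheta)$ is supported in $[0.2,0.4]$ and equals $1$ on $[0.25,0.35]$;
\item $g_2(\vartheta)$ is supported in $[0.1,0.5]$ and equals $1$ on $[0.2,0.4]$.
\end{itemize}
With the sign determined by the half-plane, put
\[
\hat z=z\,e^{\mu T+\mu(0.6-\vartheta)/\Omega},\qquad \Phi=\big(\alpha+(\mp\hat z)_+\big)^{1/\nu}.
\]
For a constant level, the inner loop is
\begin{equation}\label{inner}
\begin{aligned}
\dot c&=h_0\big[Kc+(z-2K\sat_\alpha c_2)(0,1)\big]+(1-h_0)\,\Omega\big[(1-r)c+h_1\,(-c_2,c_1)\big],\\
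\dot a&=20NK\,h_1g_1\,(\Phi-a)-h_0a,\\
u&=h_1\,U_\pm\big((\vartheta-0.6)/\Omega,\,a\big).
\end{aligned}
\end{equation}
For $r\ge0.51$, the clock rotates at the rate $\Omega$. Each half-turn contains a {\em reading} in the sector $0.2\le\vartheta\le0.4$, where $a$ approaches $\Phi$, and then a pulse in the sector $0.6\le\vartheta\le0.6+\Omega T$. The quantity $\hat z$ predicts the value that $z$ would have at the end of this pulse in the absence of control. We call a reading or a pulse {\em complete} if its whole sector is traversed with $r\ge0.51$.

The function $\Phi$ has a large Lipschitz constant. We therefore regard $a$ only as a coordinate for the analysis, and take as the state of the register
\[
b=\e^{(N+2)h_2g_2}\,a.
\]
In the pulse sectors and for $r\le1/4$, we have $b=a$. The factor $\ln(1/\e)$ that appears in $\dot b$ is cancelled by $\Omega$:
\begin{equation}\label{reg}
\dot b=-\Big[(N+2)K\big(r(1-r)h_2'g_2+h_1h_2g_2'\big)+20NKh_1g_1+h_0\Big]b+20NK\,h_1g_1\,\e^{N+2}\Phi.
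\end{equation}
Thus the register stores a tiny multiple of $\Phi$ and then amplifies it at a bounded rate.

In the expressions for $\dot c$, $\dot b$, and $u$, we finally replace $z$ and $b$ by $\sat_{\e^2}z$ and $\sat_{\e^2}b$, and multiply by a cutoff equal to $1$ for $r\le3$ and to $0$ for $r\ge4$. With $Y=(x,c,b)$, we denote the result by
\[
(\dot c,\dot b)=G(\e,Y),\qquad u=H(\e,Y).
\]

\noindent{\bf Lemma 1.} {\em The maps $G$ and $H$, extended by zero to $\e=0$, are Lipschitz in $(\e,Y)$, and $|G|+|H|\le C\min(\e,|Y|)$.}

\begin{proof}
The cutoffs and the bracket in~\eqref{reg} are fixed smooth functions of $c/\e$. For $r\le4$, their derivatives in $(\e,c)$ are $O(1/\e)$. It therefore suffices to check that they multiply Lipschitz terms of size $O(\e)$. This is clear for $c$, $\Omega(1-r)c$, $\Omega c$, and the saturated variables. On the support of $h_1g_1$, we have $\Phi\le C$ by~\eqref{growth}, and the derivatives of $\Phi$ in $(\e,z,c)$ are $O(\alpha^{-1}\e^{-1})$. This settles the term $\e^{N+2}\Phi$. The pulse term is $O(\e^2)$. By (A2), its derivative in $b$ is bounded, and its derivatives in $(\e,c)$ are $O(\e\ln(1/\e))$. Finally, $G$ and $H$ vanish at $Y=0$.
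\end{proof}

The clock may stay near its center while $z$ grows. The following two sets exclude this by relating the sign of $z$ to the position of the clock. Let $\cK_\e$ be the compact set of states with
\[
|x|,|a|\le\e^{N_1},\quad r\le2,\quad\text{and, for each sign,}\quad \pm c_2\le2|c_1|+\alpha\ \ \text{or}\ \ \pm z\ge\e\alpha^N.
\]
Let $\cO_\e\subset\cK_\e$ be the open set of states with
\[
|x|,|a|<\e^{N_2},\quad r<2,\quad\text{and, for each sign,}\quad \pm c_2<|c_1|+\alpha/2\ \ \text{or}\ \ \pm z>\alpha/4.
\]

\noindent{\bf Lemma 2.} {\em There is a time $\tau(\e)=C\ln^2(1/\e)$ such that, at a constant level, every solution of the inner loop with $Y(0)\in\cK_\e$ satisfies $|x|,|a|\le\e^3$ and $r\le2$ for $t\ge0$, and lies in $\cO_\e$ for all $t\ge\tau(\e)$.}

\begin{proof}
Put $\rho=\max(|x(0)|,|a(0)|,\alpha)\le\e^{N_1}$. The bounds obtained below show that the saturations at $\e^2$ remain inactive, so we work with~\eqref{inner}.

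{\em Step 1: leaving the center.} While $r\le1/8$, we have
\[
u=0,\qquad \dot a=-a,\qquad \dot c_1=Kc_1,\qquad \dot c_2=Kc_2+z-2K\sat_\alpha c_2.
\]
Let $z>0$; the case $z<0$ is analogous. Then $W=-c_2-2|c_1|\le\alpha$ at $t=0$. This inequality persists, because $\dot W=-K\alpha-z<0$ when $W=\alpha$. At a moment when $z\ge5K\alpha$, we therefore have $|c_1|\ge\alpha/2$ or $c_2+3\alpha\ge\alpha$. From then on, the corresponding quantity grows at the exponential rate $K$ or faster, so the clock leaves the disc $r\le1/8$ within time $N/\Omega$. By~\eqref{free} and~\eqref{growth}, we have $|x|\le C\rho/\e$ as long as $r\le1/8$.

{\em Step 2: the start of the rotation.} For $1/8\le r\le1$, we have $\dot r\ge\Omega r(1-r)$, and equality holds for all $r\ge1/4$. Hence $r$ passes from $1/8$ to $0.51$ within time $3/\Omega$ and then stays in $[0.51,2]$. During this passage, the polar angle of $c$ changes by at most
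\begin{equation}\label{angle}
o(1)+\int_{0.5}^{0.51}\frac{dr}{r(1-r)}<0.05.
\end{equation}
Let $t_0$ be the first moment with $r\ge0.51$ and $\vartheta=0.6+\Omega T$. It occurs within time $7/\Omega$ of the first moment with $r\ge1/8$. A pulse that is not preceded by any part of a reading satisfies $\int|u|\,dt\le C|a(0)|$, since $\dot\vartheta=\Omega h_1$ in its sector. By~\eqref{angle}, every other pulse is complete, and at most one such pulse occurs up to time $t_0$. Before it, we have $|x|\le C\rho\e^{-2}$ and $\Phi^\nu\le C\rho\e^{-3}$. Thus~\eqref{pulse} gives $|x(t_0)|\le C\rho\e^{-3}$.

{\em Step 3: regular half-turns.} Put $t_i=t_0+i\pi/\Omega$, $(z_i,y_i)=x(t_i)$, $\rho_i=\max(|z_i|,|y_i|,\alpha)$, and $E=e^{\mu\pi/\Omega}\le1/\e$. Suppose that $\rho_i\le\e^{12\nu}$. Between $t_i$ and the next pulse, we have $|x|\le2\rho_i/\e$. Hence $\hat z=Ez_i(1+O(\e^{10}))$ from the start of the reading to the start of the pulse. The reading damps the previous value of $a$ by a factor of at most $e^{-2NK/\Omega}=\alpha^2$. Consequently, the pulse has an amplitude $0<a\le C\e^{11}$ with
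\[
a^\nu=\alpha+(\mp Ez_i)_++O(\e^9\rho_i).
\]
Formula~\eqref{pulse} now yields
\begin{equation}\label{rec}
\pm z_{i+1}=\alpha+(\pm Ez_i)_++O(\e^9\rho_i),\qquad
|y_{i+1}|\le\tfrac12|y_i|+C\big(\alpha+E|z_i|+\e^9\rho_i\big).
\end{equation}
In particular, $\rho_{i+1}\le C\rho_i/\e$. The signs of the pulses alternate, so two applications of~\eqref{rec} give $|z_{i+2}|\le\alpha+C\e^8\rho_i$. A third application gives
\[
\rho_{i+3}\le\tfrac12\rho_{i+2}+\tfrac14\rho_i+C\alpha/\e.
\]
By induction, for all $i$ and all $t\ge0$,
\begin{equation}\label{size}
\rho_i\le C\rho\e^{-5}\le\e^{12\nu},\qquad |x(t)|,|a(t)|\le C(\rho\e^{-6})^{1/\nu}\le\e^3,
\end{equation}
and $\rho_i\le C\alpha/\e$ after $O(\ln(1/\e))$ half-turns. In all later half-turns we have $|x|,|a|<\e^{N_2}$, and $\pm z\ge\alpha/2$ from the end of a pulse of sign $\pm$ to the start of the next pulse. The wedge $\pm c_2\ge|c_1|$ is traversed between these two pulses, so the solution lies in $\cO_\e$.

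It remains to consider solutions with $r\le1/8$ on $[0,t_*]$, where $t_*=C\ln(1/\e)$ with a large $C$. We show that they lie in $\cO_\e$ for all $t\ge t_*$.

{\em Step 4: solutions that leave the center late or never.} By Step 1 and~\eqref{free}, such a solution has $|z(0)|<\e\alpha^N$ and $|c_1(0)|<\alpha/4$. Hence $|c_2(0)|\le3\alpha/2$. For $t\le1$ and $\alpha/2\le|c_2|\le3\alpha/2$, we have $\frac d{dt}|c_2|\le-K\alpha/4$, so $|c_2(1)|<\alpha/2$. Moreover, $\pm\dot c_2<0$ whenever $\pm c_2=\alpha/2$ and $\pm z\le\alpha$. Since $z$ keeps its sign and $|z|$ does not decrease, it follows that
\begin{equation}\label{sign}
\pm c_2\ge\alpha/2\quad\Longrightarrow\quad\pm z>\alpha\qquad(t\ge1,\ r\le1/8).
\end{equation}
For $t\ge t_*$ and $r\le1/8$, we also have $|y|,|a|\le\alpha^2$ and $|z|\le C\alpha/\e$. Thus the solution lies in $\cO_\e$ until it leaves the disc. After that, Steps 2 and 3 apply with $\rho=\alpha$, and~\eqref{size} gives $|x|,|a|<\e^{N_2}$.

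Consider a later moment at which $\pm c_2\ge|c_1|$. If the reading in the current half-turn was complete, then the computation leading to~\eqref{rec} gives $\pm z\ge\alpha/2$. Otherwise, by~\eqref{angle}, the clock left the disc $r\le1/8$ in the same half-turn, at an angle $\vartheta\in(0.15,\,3\pi/4+0.05)$. By~\eqref{sign}, we had $\pm z>\alpha$ at that time. At most one pulse has occurred since then, and its sign is $\pm$. If it was complete, then by~\eqref{pulse} it decreased $\pm z$ by at most $o(\alpha)$. If it was incomplete, then $|a|\le\alpha^2$, and it changed $x$ by $O(\alpha^2/\e)$. In all cases $\pm z>\alpha/4$.
\end{proof}

\subsection{Changes of the level}
We now let $\e$ depend on time and introduce a factor $\kappa(t)\in[0,1]$ that suspends the inner loop:
\begin{equation}\label{susp}
\dot x=f\big(x,\kappa H(\e,Y)\big),\qquad(\dot c,\dot b)=\kappa\,G(\e,Y).
\end{equation}
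The next lemma shows that a long and fast rise of the level starts the inner loop from any state. It also shows that a fast rise of {\em arbitrary} length does no harm if the loop has already started. The second property is needed because, in a continuous system, rises of all intermediate lengths occur.

\medskip\noindent{\bf Lemma 3.} {\em Fix $C_0$. Let $\e(t)$ be absolutely continuous and nondecreasing on $[t_0,t_1]$, put $\e_i=\e(t_i)$, and assume that
\begin{equation}\label{fast}
\int_{t_0}^{t_1}\kappa\,dt\le C_0,\qquad e^{M(t-t_0)}\le C_0\big(\e(t)/\e_0\big)^{1/2}.
\end{equation}
If $\e_1$ is small enough, then a solution of~\eqref{susp} satisfies $|Y|\le C\e_1$ on $[t_0,t_1]$ and $Y(t_1)\in\cK_{\e_1}$ in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $|Y(t_0)|\le C_0\e_0$ and $\e_0\le\e_1^{2N+2}$;
\item[\rm(b)] $Y(t_0)\in\cO_{\e_0}$.
\end{enumerate}}

\begin{proof}
Put $\alpha_i=\e_i^N$. By Lemma 1, $\frac d{dt}|Y|\le(M+C\kappa)|Y|$, so $|Y|\le C(\e_0\e_1)^{1/2}$ in both cases. In case (a), this gives $|Y(t_1)|\le C\e_1\alpha_1$, and hence $Y(t_1)\in\cK_{\e_1}$.

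Consider case (b). For fixed $Y$, an increase of $\e$ preserves $\vartheta$ and does not increase $r$ or $|a|$. For $r\ge1/4$, we have $\dot r\le\kappa\Omega r(1-r)$ and $|\dot\vartheta|\le\kappa\Omega$. In particular, $r\le2$. Let $t'$ be the first moment with $r\le1/4$, or $t'=t_1$ if there is none. On $[t_0,t']$, the polar angle changes by $o(1)$. After $t'$, we have $r\le1/4+o(1)$, so $h_1=0$. Therefore a reading and a pulse cannot both occur, and $|u|\le C\kappa\e_0^{N_2}$. It follows from~\eqref{fast} that $|x|\le C\e^{N_2}$. During a reading we then have $\Phi\le C\e^{(N_2-1)/\nu}$. Thus $|x|,|a|\le\e^{N_1}$ throughout.

We verify the last condition in the definition of $\cK_{\e_1}$ for the upper sign; the lower sign is treated in the same way. Assume that $z(t_1)<\e_1\alpha_1^N$. We must show that $W=c_2-2|c_1|$ satisfies $W(t_1)\le\alpha_1$.

Suppose first that $c_2\ge|c_1|+\alpha_0/2$ at $t_0$. Then $z(t_0)>\alpha_0/4$, no pulse occurs, and $z$ increases. Since $|\dot c|\le C\kappa(|c|+z)$, we obtain
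\[
|c(t_1)|\le C\big(\e_0+z(t_1)\big)\le Cz(t_1)^{1/N}\le C\e_1^{1/N}\alpha_1\le\alpha_1.
\]
Suppose now that $c_2<|c_1|+\alpha_0/2$ at $t_0$. Then $W(t')\le\alpha_0/2$. This is clear if $t'=t_0$; otherwise the bound on the change of the angle gives $W(t')\le0$. After $t'$ we have $u=0$, and so $z\le\e_1\alpha_1^N$. When $W\ge0$, we have $\sat_\alpha c_2\ge\min(W,\alpha)$, and~\eqref{inner} yields
\[
\dot W\le\kappa\big[\Omega W+K(W-2\alpha)_++\e_1\alpha_1^N\big].
\]
Gr\"onwall's inequality for $(W-\alpha_0/2)_+$ gives $W(t_1)\le\alpha_0/2+o(\alpha_1)\le\alpha_1$.
\end{proof}

Slow changes of the level are handled by compactness. The function $\chi$ in the next lemma tells the supervisor that the inner loop has started.

\medskip\noindent{\bf Lemma 4.} {\em There are a locally Lipschitz function $\chi(\e,Y)\in[0,1]$, defined for small $\e>0$ and vanishing for $Y\notin\cO_\e$, and a continuous function $\delta_0(\e)>0$ with the following property. Let $Y$ solve~\eqref{susp} on $[t_0,t_1]$ with $\kappa=1$ and $|\dot\e|\le\delta_0(\e)$.
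\begin{enumerate}
\item[\rm(a)] If $Y\in\cK_\e$ at $t_0$, then $|Y|\le3\e$ throughout, $\chi=1$ for $t\ge t_0+\tau(\e(t_0))$, and $\int_{t_0}^{t_1}(1-\chi)\,\tau(\e)^{-1}dt\le2$.
\item[\rm(b)] If $\chi>0$ at $t_0$, then $Y\in\cO_\e$ throughout.
\end{enumerate}}

\begin{proof}
Let $\mathcal N$ be the set of pairs $(\e,Y)$ whose solution at the constant level $\e$ lies in $\cO_\e$ for all $t\ge0$. By Lemma 2, it suffices to require this for $0\le t\le\tau(\e)$, so $\mathcal N$ is open. Let $\mathcal G$ be the set of pairs reached from $\cK_\e$ at a constant level at times $t\in[\tau,3\tau]$. It is contained in $\mathcal N$, and its part over any compact interval of levels is compact. Choose $\chi$ equal to $1$ near $\mathcal G$ and supported in $\mathcal N$.

We use continuous dependence of solutions on the function $\e(\cdot)$, which is uniform on compact sets. If $\delta_0$ is small enough, then the pointwise assertions of (a) and (b) hold up to time $t_0+3\tau(\e(t_0))$, and $\tau(\e(t))$ changes by at most a factor of $2$ during this period. At time $t_0+\tau(\e(t_0))$ we have $\chi=1$, so the argument can be repeated from there. The successive intervals on which $\chi=1$ overlap, which proves the lemma.
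\end{proof}

\subsection{The supervisor}
We first define the supervisor on the cone $\mathcal C=\{0\}\cup\{w=e^s(1,v):-1\le v\le7\}$. Put
\[
s_j=-(2N+2)^j,\qquad d(s)=\min_j|s-s_j|,\qquad \Theta(t)=\min(1,t_+).
\]
We call the intervals $|s-s_j|\le5$ {\em gates}. Define the level by $\ln\e=s_j$ for $|s-s_j|\le6$, with linear interpolation in $s$ between these intervals. Then $\e$ is comparable to $|w|$ and is a Lipschitz function of $w$. The closed-loop system consists of~\eqref{susp} and
\begin{equation}\label{sup}
\begin{aligned}
\dot s&=2M\,\Theta(d-5)\,\Theta(v-3)+\delta\chi\,(v-1)+\sigma,\\
\dot v&=\Theta(d-5)\,\Theta(v-2)(6-v)-\delta\chi\,v+\sigma\,(6-v),\\
\kappa&=1-\Theta(d-6)\,\Theta(v-3),\qquad \sigma=\delta(1-\chi)+e^{-s}(|Y|-4\e)_+.
\end{aligned}
\end{equation}
Here $\delta=\delta(s)>0$ is a $1$-Lipschitz function satisfying
\[
\delta\le\min\Big(\frac1{10},\ \frac{\delta_0(\e)}{12},\ \frac1{20\tau(\e)},\ \frac1{1+L(\e)}\Big),
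\]
where $L(\e)$ is a Lipschitz constant of $\chi$ over the levels in $[\e/2,2\e]$. Such a function exists, because the right-hand side is locally bounded away from zero.

In Cartesian coordinates, the terms of~\eqref{sup} that contain $\sigma$ contribute $e^s\sigma\,(1,6)$ to $\dot w$. Apart from the Lipschitz term $(|Y|-4\e)_+(1,6)$, the field $\dot w$ is $e^s$ times a bounded Lipschitz function of $(s,v,Y)$. It therefore extends to a Lipschitz map on $\mathcal C$. The products $\kappa G$ and $\kappa H$ are Lipschitz by Lemma 1, since $|\nabla_w\kappa|\le C/\e$. For $w\notin\mathcal C$, we evaluate all right-hand sides at the nearest point of $\mathcal C$ and add $\mathrm{dist}(w,\mathcal C)\,(1,6)$ to $\dot w$.

We have thus defined a Lipschitz time-invariant feedback near $X=(Y,w)=0$, which vanishes at $X=0$. The cone $\mathcal C$ is forward invariant. When $|Y|\ge8\e$, Lemma 1 gives $|\dot Y|\le C(|Y|-4\e)_+$. Hence every solution satisfies
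\begin{equation}\label{push}
|Y(t)|\le|Y(0)|+8\max_{[0,t]}\e+C\int_0^t(|Y|-4\e)_+\,dt'.
\end{equation}

\begin{proof}[Proof of Theorem 2]
In Steps 1--3, we assume that $w(0)\in\mathcal C$.

{\em Step 1: lifts.} A {\em lift} is a maximal time interval on which $d>6$ and $v>3$. During a lift, $\dot s\ge\delta$, and $\dot v\ge1$ for $v\le4$. After at most one unit of time, we have $v\ge4$ and $\dot s\ge2M$; from then on, $\kappa=0$ unless $d<7$. Hence every lift ends at a point $s=s_j-6$, and~\eqref{fast} holds with a fixed $C_0$.

Outside the lifts, $\kappa=1$, and the first term of $\dot s$ is nonzero only where $\e$ is constant. Therefore $|\dot\e|\le\delta_0(\e)$ outside the lifts, as long as $|Y|\le4\e$.

{\em Step 2: the motion after the inner loop has started.} Suppose that $Y\in\cK_\e$ at a moment $t_0$ outside the lifts, and follow the solution until the next lift, if there is one. By Lemma 4(a) and a continuity argument, $|Y|\le3\e$. Hence $\sigma=\delta(1-\chi)$ and $\int\sigma\,dt\le1/10$. This has two consequences.
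\begin{itemize}
\item In a gate, $\frac d{dt}(s+v)\le8\sigma$. Thus $s$ increases there by at most $8.8$, and the solution cannot cross a whole gate upwards.
\item For $v\le2$, we have $\dot v=-\delta\chi v+\sigma(6-v)$. Thus, once $v\le1$, the inequality $v<2$ persists.
\end{itemize}
If $t_0$ is the end of a lift, then no further lift occurs. Indeed, the solution cannot cross the gate above it, and $s$ can decrease only when $v<1$.

If no lift occurs after $t_0$, then $X\to0$. To see this, note that $s$ is bounded above, and that eventually $\chi=1$ and $\sigma=0$. Suppose that $v>1$ from then on. Then $s$ increases to a finite limit, and $\dot s\ge\delta(v-1)$ implies $\int(v-1)\,dt<\infty$. Since $\dot v$ is bounded, $v\to1$. This contradicts the equation $\dot v=-\delta v$, which holds for $v\le2$. Hence $v$ falls below $1$ and remains bounded away from $1$. The equation $\dot s=\delta(s)(v-1)$ now gives $s\to-\infty$, and $|Y|\le3\e\to0$.

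{\em Step 3: the inner loop always starts.} Let $0<|X(0)|\le e^{s_j-5}$, where $j$ is large. Then $w\ne0$ for $t>0$. Call a moment {\em favorable} if it lies outside the lifts and $\chi>0$. As long as no favorable moment has occurred, we have
\[
\dot s\ge\delta,\qquad \tfrac d{dt}e^s\ge(|Y|-4\e)_+.
\]
By~\eqref{push}, this implies $|Y|\le Ce^{s_j}$ while $s\le s_j+6$.

Suppose that $s$ reaches $s_j+6$ without a favorable moment. In the gate around $s_j$, we have $dv/ds=6-v$, and $|6-v|$ does not increase for $5\le s-s_j\le6$. Thus $v>5$ at $s=s_j+6$, and a lift begins there. It raises the level from $e^{s_j}$ to $e^{s_{j-1}}$, and it ends in $\cK_\e$ by Lemma 3(a).

Suppose instead that a favorable moment occurs first. By Lemma 4(b), from that moment on $Y\in\cO_\e$ until the next lift. If there is such a lift, then it ends in $\cK_\e$ by Lemma 3(b). It ends at some $s\le s_{j-1}-6$, because no whole gate can be crossed upwards before it.

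In all cases, Step 2 shows that $X\to0$ and that $s\le s_{j-1}+5$ at all times. Together with the bounds on $Y$, this gives $|X(t)|\le Ce^{s_{j-1}}$. Choosing the largest admissible $j$, we obtain
\[
|X(t)|\le C|X(0)|^\gamma,\qquad\gamma=(2N+2)^{-2}.
\]

{\em Step 4: initial states outside the cone.} On the faces $v=-1$ and $v=7$, the field~\eqref{sup} points into $\mathcal C$, and
\[
\delta+\sigma+|\dot s|\le C|\dot v|.
\]
The vector $(1,6)$ lies in the interior of $\mathcal C$. Hence, as long as $D=\mathrm{dist}(w,\mathcal C)>0$,
\[
|\dot w|+D+(|Y|-4\e)_+\le-C\dot D.
\]
By integration and~\eqref{push}, $|X(t)|\le C|X(0)|$ until $w$ enters $\mathcal C$. From that moment, Step 3 applies. If $w$ never enters $\mathcal C$, then it converges to a point of $\partial\mathcal C$. This point is $0$, because $-\dot D$ is bounded away from zero near any other boundary point. The function $(|Y|-4\e)_+$ is integrable and Lipschitz in time, so $Y\to0$ as well. Theorem 2 is proved.
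\end{proof}

\section{Construction of the pulses: Proofs of Theorems 1 and 3}

\begin{proof}[Proof of Theorem 1]
Write the attitude quaternion as the product of the rotation through an angle $\phi$ about the first axis and a quaternion with vector part $\zeta=(0,\zeta_2,\zeta_3)$, in this order. Then $\eta_1$ is given by~\eqref{eta} with $q=\zeta$, and
\[
\omega_r=\dot\phi\,\eta_1+2\dot\zeta-2\zeta\times\dot\zeta+O\big(|\zeta|^2|\dot\zeta|\big),\qquad
\eta_2=\eta_2^0\cos\phi-\eta_3^0\sin\phi,\qquad \eta_3=\eta_2^0\sin\phi+\eta_3^0\cos\phi,
\]
where $\eta_i^0$ is given by~\eqref{eta} with $q=\zeta$. Put $p=\langle\eta_1,I\omega\rangle+I_1\omega_0$. The vector $\eta_1$ is fixed in space and is orthogonal to the magnetic torque, so $\dot p=-3\omega_0^2\langle\eta_2,I\eta_3\rangle$. Let $R$ denote any smooth function of the state that is $O(|x-x_e|\,|\zeta|^2)$. Substitution gives
\begin{align*}
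p&=I_1\dot\phi+(4I_3-2I_1)\zeta_2\dot\zeta_3+(2I_1-4I_2)\zeta_3\dot\zeta_2+V(\zeta)+R,\\
\dot p&=\tfrac12\Lambda I_1\sin2\phi+6\omega_0^2(2I_1-I_2-I_3)\zeta_2\zeta_3+R,
\end{align*}
where $V(\zeta)=4\omega_0[(I_1-I_3)\zeta_2^2+(I_1-I_2)\zeta_3^2]$. In terms of $\psi=I_1\phi+2(I_3-I_2)\zeta_2\zeta_3$, these relations become
\begin{equation}\label{pitch}
\begin{aligned}
\dot\psi&=p-2\Delta(\zeta_2\dot\zeta_3-\zeta_3\dot\zeta_2)-V(\zeta)+R,\\
\dot p&=\tfrac12\Lambda I_1\sin(2\psi/I_1)+\Gamma\zeta_2\zeta_3+R,
\end{aligned}
\end{equation}
with
\[
\Delta=I_2+I_3-I_1,\qquad\Gamma=6\omega_0^2\big[2I_1-I_2-I_3-(I_3-I_2)^2/I_1\big].
\]
If $\Delta=0$, then $\Gamma=24\omega_0^2I_2I_3/I_1>0$. The variables $(\psi,p,\zeta,\dot\zeta)$ are local coordinates near $x_e$. Set $u_1=0$. At $x_e$, the controls $(u_2,u_3)$ act on $(\dot\omega_2,\dot\omega_3)$ through an invertible matrix, so a smooth change of the control makes $\ddot\zeta$ the new input. These changes preserve Lipschitz stabilizability.

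For $I_2<I_3$, put $\mu=\sqrt\Lambda$ and
\[
Q(\zeta,\dot\zeta)=\Gamma\zeta_2\zeta_3-2\mu\Delta(\zeta_2\dot\zeta_3-\zeta_3\dot\zeta_2)-\mu V(\zeta).
\]
If $\Delta=0$, then $Q$ is a quadratic form in $\zeta$ with the discriminant
\[
\Gamma^2-64\mu^2\omega_0^2I_2I_3=192\,\omega_0^4I_2I_3I_1^{-2}\big(I_2^2+3I_2I_3-I_3^2\big).
\]
This form is indefinite for $I_3<\varkappa I_2$ and definite for $I_3>\varkappa I_2$.

(a) The uncontrollable eigenvalues are $\pm\mu$, so (A1) holds with $\ell x=p+\mu\psi$. Take a pulse that produces $\zeta=a\bar\zeta(t)$, where $\bar\zeta\in C_c^\infty(0,1)$. By~\eqref{pitch}, $\psi$ and $p$ are $O(a^2)$, and
\[
\ell x(1)=a^2\int_0^1e^{\mu(1-t)}Q(\bar\zeta,\dot{\bar\zeta})\,dt+O(a^3).
\]
Let $\varphi$ be a bump function. If $\Delta\ne0$, the integral takes both signs for $(\bar\zeta_2,\bar\zeta_3)=\varphi(t)(\cos\lambda t,\pm\sin\lambda t)$ with large $\lambda$. If $\Delta=0$ and $I_3<\varkappa I_2$, it takes both signs for $\bar\zeta=\varphi(t)\zeta^\pm$, where $\pm Q(\zeta^\pm)>0$. Thus (A2) holds with $\nu=2$, and Theorem 2 applies.

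(b) Put $z=p+\mu I_1\sin(\psi/I_1)$. For $\Delta=0$ and any control, equations~\eqref{pitch} give
\[
\dot z=\mu z\cos(\psi/I_1)+Q(\zeta)+R.
\]
The definite form $Q$ dominates $R$ in a fixed neighborhood of $x_e$. If $z(0)\ne0$ has the sign of $Q$, then $|z(t)|\ge|z(0)|e^{\mu t/2}$ until the solution leaves this neighborhood.

(c) Let $\Lambda<0$. The quadratic form $S=(\Gamma-2\Delta\Lambda)p^2-4\Delta\Lambda^2\psi^2$ is not identically zero. For a constant $\lambda$, consider the output $o=(\zeta_2-p,\ \zeta_3-\lambda S)$. The variables $(\psi,p,o,\dot o)$ are local coordinates, and a smooth feedback yields $\ddot o+2\dot o+o=0$. By the reduction principle, it suffices to make the planar system on the center manifold $o=\dot o=0$ asymptotically stable. Up to order three, the terms of this system that depend on $\lambda$ form the cubic field
\[
\lambda Z,\qquad Z=\big(-2\Delta(p\dot S-\Lambda\psi S),\ \Gamma pS\big),
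\]
where $\dot S$ is computed along $\dot\psi=p$, $\dot p=\Lambda\psi$. The first Lyapunov coefficient is therefore affine in $\lambda$. Its slope is a positive multiple of the mean of $(-\Lambda\psi,p)\cdot Z$ over an orbit of the linear system. Integration by parts shows that this mean equals the mean of $S^2$, which is positive. Hence the coefficient is negative for a suitable $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Under the rank condition, $S(\theta)$ reduces to finitely many strict inequalities between weights. We may therefore assume that $\theta=l_0/l$ with positive integers satisfying $l>2l_0$. We use three known facts.
\begin{enumerate}
\item[1)] There are local coordinates and dilations $D_a=\mathrm{diag}(a^{d_1},\dots,a^{d_n})$, with positive integers $d_i$, such that the fields $a^{l_0}D_a^{-1}f_0(D_ax)$ and $a^{l}D_a^{-1}f_i(D_ax)$ extend smoothly to $a=0$. The limit system is polynomial and again satisfies the rank condition and $S(\theta)$~\cite{BS}.
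\item[2)] These two conditions imply small-time local controllability~\cite{Su}.
\item[3)] For an analytic system satisfying the rank condition at an equilibrium, there are arbitrarily small controls at which the end-point map from this equilibrium has a surjective differential (see, e.g.,~\cite[Proposition 3.2]{BM}).
\end{enumerate}
For the limit system, take a control given by 3) and follow it by a control, given by 2), that returns the state to $0$. We obtain a loop on some interval $[0,T]$ at which the end-point map is a submersion. This map is $C^1$ on $L^1$, where $C_c^\infty(0,T)$ is dense. By the implicit function theorem, there is such a loop in $C_c^\infty(0,T)$, and the submersion property holds along $n$ directions from $C_c^\infty(0,T)$.

Fix an integer $\nu>\max d_i$ and a vector $\bar x$ with $\ell\bar x=1$. The implicit function theorem now gives controls $v_\pm(\cdot,a)\in C_c^\infty(0,T)$, smooth in $a$ up to $a=0$, that steer the rescaled system of 1) from $0$ to $\pm a^\nu D_a^{-1}\bar x$. Put
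\[
U_\pm(t,a)=a^{l-l_0}\,v_\pm\big(t/a^{l_0},a\big).
\]
This control steers the original system from $0$ to $\pm a^\nu\bar x$ in time $a^{l_0}T$ and then vanishes. Hence $x(T)=O(a^\nu)$ and $\ell x(T)=\pm e^{\mu T}a^\nu+O(a^{\nu+1})$. Finally,
\[
|\partial_tU_\pm|\le Ca^{l-2l_0}\le Ca,\qquad|\partial_aU_\pm|\le Ca^{l-l_0-1}\le C.
\]
Thus (A2) holds.
\end{proof}

\section{Conclusion}
Theorem 2 shows that Brockett's spectral condition is a consequence of the differentiability of the feedback: finite gain and time invariance together do not imply it. For the equatorial satellite model, Theorem 1 decides local stabilizability for all mass distributions with $I_2\ne I_3$, except for the flat body with $I_3=\varkappa I_2$.

Theorem 2 is an existence result. The gains of the controller are large, and the convergence is slow. Our proof uses the sign of a scalar unstable coordinate, so the case of several unstable uncontrollable modes remains open. We also do not know the least number of auxiliary states, or whether the satellite with $I_2<I_3$ admits a Lipschitz static stabilizer.

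\end{document}
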